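\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{Near-Optimal Randomized Network-Decomposition\\ in Constant Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strong $(d,\ell)$-network-decomposition splits an $n$-vertex graph into clusters that induce subgraphs of diameter at most $d$, and gives the clusters $\ell$ labels so that adjacent clusters get different labels. Barenboim, Elkin and Gavoille (2015) showed that $n^{O(1/k)}$ labels can be achieved in constant randomized time for every fixed $k$, with diameter and running time exponential in $k$. Elkin and Neiman (2016) obtained diameter $2k-2$ with $O(kn^{1/k})$ labels, but their algorithm takes $O(k^2n^{1/k})$ rounds.

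We give a randomized algorithm that uses $O(\log n)$-bit messages and computes, with high probability, a strong $(2k-2,\,O((k+1/\epsilon)\,n^{1/k+\epsilon}))$-network-decomposition in $O(k+1/\epsilon)$ rounds. With unbounded messages, and for $2\le k\le\log n$, we obtain diameter $2k-2$ and $O(n^{1/k}\log n)$ labels in $k$ rounds.

We also determine what each constant number of rounds can achieve. For every fixed $T\ge1$, if messages are unbounded and the diameter is required to be polylogarithmic, then the optimal number of labels for a $T$-round randomized algorithm is $n^{1/(T+1)}$, up to polylogarithmic factors.
\end{abstract}

\section{Introduction}
\noindent{\bf 1.1 Network-Decompositions}\\
We consider synchronous message passing on an $n$-vertex graph $G=(V,E)$ whose vertices have distinct identifiers $Id(v)\in[n]=\{1,\dots,n\}$. The running time is the number of rounds. A message is {\em short} if it has $O(\log n)$ bits.

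The {\em strong diameter} of a cluster $C\subseteq V$ is the diameter of the induced subgraph $G(C)$. Its {\em weak diameter} is the largest distance in $G$ between two vertices of $C$. A strong (weak) {\em $(d,\ell)$-network-decomposition} is a partition of $V$ into clusters of strong (weak) diameter at most $d$, together with labels from a set of size $\ell$, such that adjacent clusters have different labels. Throughout the paper the labels are part of the output.

The notion is due to Awerbuch, Goldberg, Luby and Plotkin \cite{AGLP89}. Linial and Saks \cite{LS93} proved that every graph has a strong $(2k-2,O(n^{1/k}\log n))$-network-decomposition, and computed a weak one in $O(kn^{1/k}\log n)$ randomized time. Elkin and Neiman \cite{EN16} computed a strong $(2k-2,O(kn^{1/k}))$-network-decomposition with short messages in $O(k^2n^{1/k})$ rounds, with constant success probability. Both algorithms produce one label class at a time. For constant $k$ their running time is therefore polynomial in $n$.

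Constant running time was achieved by Barenboim \cite{B12}, with $n^{1/2+\epsilon}$ labels. Barenboim, Elkin and Gavoille \cite{BEG15} reduced the exponent to any positive constant. Their main theorem gives a strong $(3^k,O(kn^{2/k}\log n))$-network-decomposition in $O(k3^k)$ rounds with short messages. A refinement gives diameter $3^{k-1}-1$ and $O(n^{1/k+\epsilon}\log n)$ labels in $O(3^kk/\epsilon)$ rounds.

We remove the exponential dependence on $k$ from both the diameter and the time. For all $1\le k\le n$ and $0<\epsilon\le1$, our first algorithm uses short messages and computes, with high probability, a strong
\[
\bigl(2k-2,\ O((k+1/\epsilon)\,n^{1/k+\epsilon})\bigr)\mbox{-network-decomposition in } O(k+1/\epsilon)\mbox{ rounds}
\]
(Theorem \ref{thm:short}). Thus the diameter of \cite{EN16} is available in constant time, at the price of an arbitrarily small increase in the exponent of the number of labels. Alternatively, diameter $4k-2$ and $O(kn^{1/k})$ labels are available in $O(k)$ rounds.

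\medskip\noindent{\bf 1.2 Constant-Time Distributed Algorithms}\\
It is natural to ask how few labels suffice when the number of rounds is a given constant $T$. For unbounded messages we answer this question up to polylogarithmic factors.

Let $2\le k\le\log n$. Our second algorithm computes, with high probability, a strong $(2k-2,O(n^{1/k}\log n))$-network-decomposition in $k$ rounds. A variant of it saves one round, and gives diameter $O(k\log n)$ with $O(n^{1/k}\log n)$ labels (Theorem \ref{thm:long}). Conversely, every $T$-round randomized algorithm that achieves weak diameter $d\ge1$ with probability greater than $1/2$ needs
\[
\Omega\bigl((n/d^2)^{1/(T+1)}/\log n\bigr)
\]
labels (Theorem \ref{thm:lower}). Hence, for fixed $T\ge1$ and polylogarithmic diameter, the answer is $\tilde\Theta(n^{1/(T+1)})$. The table summarizes the upper bounds for strong diameter.

\begin{center}\small
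\begin{tabular}{|l|l|l|l|l|}\hline
 & Diameter & Labels & Rounds & Messages\\\hline
\cite{BEG15} & $3^{k-1}-1$ & $O(n^{1/k+\epsilon}\log n)$ & $O(3^kk/\epsilon)$ & short\\
\cite{EN16} & $2k-2$ & $O(kn^{1/k})$ & $O(k^2n^{1/k})$ & short\\\hline
Theorem \ref{thm:short} & $2k-2$ & $O((k+1/\epsilon)n^{1/k+\epsilon})$ & $O(k+1/\epsilon)$ & short\\
Corollary \ref{col:linear} & $4k-2$ & $O(kn^{1/k})$ & $O(k)$ & short\\
Theorem \ref{thm:long}(1) & $2k-2$ & $O(n^{1/k}\log n)$ & $k$ & unbounded\\
Theorem \ref{thm:long}(2) & $O(k/\epsilon)$ & $O(n^{1/k+\epsilon}\log n)$ & $k-1$ & unbounded\\\hline
\end{tabular}
\end{center}

We do not know whether diameter $2k-2$, $\tilde O(n^{1/k})$ labels and $O(k)$ rounds can be achieved simultaneously with short messages.

\medskip\noindent{\bf 1.3 Additional Results}\\
The algorithm of Theorem \ref{thm:short} colors any graph with no odd cycle of length at most $2k-1$, using $O((k+1/\epsilon)n^{1/k+\epsilon})$ colors, $O(k+1/\epsilon)$ rounds and short messages. In \cite{BEG15} this exponent was obtained for triangle-free graphs ($k=2$), and by a separate $O(1/\epsilon^2)$-round algorithm for graphs of girth greater than $2k$.

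\medskip\noindent{\bf 1.4 Comparison of Our and Previous Techniques}\\
The algorithm of \cite{BEG15} repeatedly contracts stars, and every contraction triples the diameter. We instead grow clusters from random start times, following Miller, Peng and Xu \cite{MPX13} and Elkin and Neiman \cite{EN16}. Start times of bounded range, which give a worst-case bound on the radius, were used in \cite{FGV21}. As in \cite{B12,BEG15}, clusters choose random colors from a large palette.

Combining these ingredients directly gives a phase of $O(k)$ rounds in which a vertex fails with probability $n^{-\Omega(1/k)}$. Repeating the phase on the failed vertices takes $O(k^2)$ rounds in total. The repetitions are hard to overlap, because a vertex may have to start a cluster long before it learns that it failed in the previous phase. We resolve this by {\em preemption}: a later phase may take over a clustered vertex if it gets there sufficiently early. The remaining part of the old cluster stays connected. A vertex can lose its cluster many times, but a potential function shows that it ends up clustered.

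The second algorithm runs all labels at once. Its analysis rests on a comparison lemma, which says that new clusters cannot affect a vertex before they are able to reach it.

\medskip\noindent{\bf 1.5 Related Work}\\
It is folklore that with unbounded messages the phases of \cite{LS93} can be run in parallel. A logarithmic-time statement of this kind for random shifts is noted in \cite{D26}. This gives $O(k)$ rounds, but only weak diameter. Splitting every weak cluster centrally restores strong diameter, but multiplies the number of labels by a further $\tilde O(n^{1/k})$. Deterministic polylogarithmic-time algorithms appear in \cite{RG20,CG21,GG24}.

Locality lower bounds for coloring go back to Linial \cite{L92}. See \cite{CR24} for bounds when the number of colors is small. Our lower bound finds a long path in a label class by expansion, in the spirit of Alon and Chung \cite{AC88}.

\section{Preliminaries}
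Initially a vertex knows $n$, the parameters, its identifier and its degree. ``With high probability'' means with probability at least $1-n^{-c}$, where $c\ge1$ is an arbitrary constant and $n$ is sufficiently large. A cluster has {\em radius} at most $r$ if it is spanned by a rooted tree of depth at most $r$ that lies inside it. Its strong diameter is then at most $2r$.

A {\em timed walk} from $(x_0,\tau)\in V\times\mathbb R$ is a walk $x_0,x_1,\dots,x_r$, $r\ge0$, that visits $x_i$ at time $\tau+i$. These times are numbers handled by the algorithm, and need not be round numbers. Given {\em deadlines} $D:V\to\mathbb R\cup\{\infty\}$, the walk is {\em $D$-open} if $\tau+i<D(x_i)$ for all $0\le i\le r$. We use two operations.
\begin{itemize}
\item {\em Advancing.} A $D$-open walk remains $D$-open if it is started earlier.
\item {\em Splicing.} Suppose that a $D$-open walk arrives at $x$ at time $\tau$. Suppose that a timed walk $W$ visits $x$ at time $\tau'\ge\tau$, and that all later visits of $W$ are before their deadlines. Then the first walk followed by the rest of $W$ is $D$-open, and it ends $\tau'-\tau$ earlier than $W$.
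\end{itemize}

\section{Network Decomposition}
\subsection{Procedure Preempt}
We first describe the procedure as a sequence of $s$ phases. Section \ref{sc:pipe} shows how to execute them concurrently. The parameters are positive integers $k,m,s$ and a real $\rho\ge9$. We write $h=km$ and $P=\lceil3\rho^{m+1}\rceil$, and we require $\rho^h\ge n$.

A {\em slot} is a pair $(u,i)\in V\times\mathbb Z$. Its time is $\frac1m\bigl(i+\frac{Id(u)}{n+1}\bigr)$, and a walk from this slot starts at $u$ at that time. Observe that any visit time of such a walk determines $u$. In phase $j$ the slots are {\em active} independently, with probabilities
\[
p_j(u,i)=\begin{cases}\rho^{\,i-(j+h-1)}&\mbox{if } j\le i\le j+h-1,\\ 0&\mbox{otherwise.}\end{cases}
\]
For a set $S$ of slots let $p_j(S)=\sum_{z\in S}p_j(z)$. The slot $(u,j+h-1)$ is always active. Hence the time $f_j(u)$ of the earliest active slot of $u$ lies in the interval $(j/m,\,j/m+k)$.

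After phase $j$ each vertex $x$ is either {\em free}, with $D_j(x)=\infty$, or {\em settled}, with a finite deadline $D_j(x)$. Let $a_j(x)$ be the earliest arrival time at $x$ of a $D_{j-1}$-open walk from a slot active in phase $j$. If there is no such walk, then $a_j(x)=\infty$. Otherwise we say that phase $j$ {\em reaches} $x$, and call the first vertex of the walk the {\em source} of $x$. Equivalently, $a_j(x)$ equals
\begin{equation}\label{eq:rec}
\min\Bigl\{f_j(x),\ \min_{y:(x,y)\in E}a_j(y)+1\Bigr\}
\end{equation}
if this number is smaller than $D_{j-1}(x)$, and it is infinite otherwise.

A reached vertex $x$ is a {\em root} if $a_j(x)=f_j(x)$. Otherwise its {\em parent} is the neighbor $y$ of smallest identifier with $a_j(y)=a_j(x)-1$. This defines a forest in which the root of every tree is the source of all its vertices.

Every vertex $u$ also draws a color $\varphi_j(u)\in[P]$, uniformly and independently. A reached vertex $x$ has a {\em conflict} if some neighbor $y$ with $a_j(y)<a_j(x)$ has a different source of the same color. It is {\em clean} if no vertex on its path to the root, including both ends, has a conflict.

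\begin{algorithm}[H]
\caption{Procedure Preempt$(G,k,m,s,\rho)$}
\begin{algorithmic}[1]
\STATE all vertices are free, and $D_0\equiv\infty$
\FOR{$j=1,\dots,s$}
\STATE draw the active slots and the colors $\varphi_j$; compute $a_j$ and the forest
\FOR{each vertex $x$}
\IF{$x$ is not reached}
\STATE $x$ keeps its state, and $D_j(x):=D_{j-1}(x)$
\ELSIF{$x$ is clean, with source $u$}
\STATE $x$ moves to the cluster $(j,u)$, whose label is $(j,\varphi_j(u))$, and $D_j(x):=a_j(x)$
\ELSE
\STATE $x$ leaves its cluster, if any, and becomes free; $D_j(x):=\infty$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:safe}
After every phase, each nonempty cluster has radius at most $k-1$, and adjacent clusters have different labels.
\end{lem}
\begin{proof}
A vertex $x$ with source $u$ has depth $a_j(x)-f_j(u)\le f_j(x)-f_j(u)<k$. The parent of a clean vertex is clean, so a new cluster is closed under taking parents. Suppose that $x$ and its parent $y$ are still in this cluster before a later phase $j'$. Then $D_{j'-1}(x)=D_{j'-1}(y)+1$. If phase $j'$ reaches $y$, then $a_{j'}(y)+1<D_{j'-1}(x)$, so it reaches $x$ as well. Hence the cluster remains closed under taking parents.

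Suppose that adjacent vertices lie in distinct clusters with the same label. Both joined in the same phase, with different sources, and therefore at different times. The later one had a conflict, which is a contradiction.
\end{proof}

It remains to show that no vertex is free at the end. Fix a vertex $v$. For a slot $z$, let $A_j(z)$ be the earliest arrival time at $v$ of a $D_j$-open walk from $z$, or $\infty$ if there is none. Let $K_j=\{z: A_j(z)<\infty\}$. A phase may raise deadlines, but the next lemma shows that this opens no new walk to a vertex that is settled after the phase.

\begin{lem}\label{lem:cone}
If $v$ is settled after phase $j$, then $A_{j-1}(z)<a_j(v)$ for every $z\in K_j$. In particular, $K_j\subseteq K_{j-1}$.
\end{lem}
\begin{proof}
Consider a $D_j$-open walk from $z$ that arrives at $v$ at time $\tau$. Either $D_j(v)=a_j(v)$ or $a_j(v)=\infty$, so $\tau<a_j(v)$. It suffices to show that the walk is $D_{j-1}$-open.

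Otherwise, take its last visit to a vertex $x$ at a time $\tau'\ge D_{j-1}(x)$. Since $\tau'<D_j(x)$, the deadline of $x$ changed. Thus $x$ was reached, and $a_j(x)<D_{j-1}(x)\le\tau'$. Splicing at $x$ gives a $D_{j-1}$-open walk from an active slot that arrives at $v$ before $\tau$. This contradicts $\tau<a_j(v)$.
\end{proof}

Define the potential
\[
\Phi_j=\begin{cases}1&\mbox{if $v$ is free after phase $j$,}\\ p_j(K_j)/\rho&\mbox{if $v$ is settled after phase $j$.}\end{cases}
\]
If $v$ is settled, then $D_j(v)<(j+h)/m$. So every slot $(u,i)\in K_j$ has $i\le j+h-1$, and for such slots $p_{j+1}(u,i)\le p_j(u,i)/\rho$. Therefore
\begin{equation}\label{eq:next}
p_{j+1}(K_j)\le\Phi_j\qquad\mbox{if $v$ is settled after phase $j$.}
\end{equation}

\begin{lem}\label{lem:drift}
Conditioned on any outcome of the first $j-1$ phases, $\E[\Phi_j]\le(3/\rho)\,\Phi_{j-1}$. Consequently, $v$ is free after phase $s$ with probability at most $(3/\rho)^s$.
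\end{lem}
\begin{proof}
List the slots $z\in K_{j-1}$ with $p_j(z)>0$ as $z_1,z_2,\dots$, in increasing order of $A_{j-1}$. There are no ties. Slots of different vertices give different times, and of two slots of one vertex the earlier one gives a strictly earlier arrival, by advancing.

Let $\mathcal E_r$ be the event that $z_r$ is the first active slot in the list. On this event $a_j(v)=A_{j-1}(z_r)$. Phase $j$ reaches $v$ with probability $R=\sum_r\Pr[\mathcal E_r]$. We have $R\le\Phi_{j-1}$: this is trivial if $v$ is free, and it follows from (\ref{eq:next}) and the union bound if $v$ is settled. Put $W_r=\sum_{r'<r}p_j(z_{r'})$. Then
\begin{equation}\label{eq:W}
\sum_r\Pr[\mathcal E_r]\,W_r=\sum_{r'}p_j(z_{r'})\sum_{r>r'}\Pr[\mathcal E_r]
\le\sum_{r'}p_j(z_{r'})\Pr[z_1,\dots,z_{r'-1}\mbox{ are inactive}]=R.
\end{equation}
We show that each of three cases contributes at most $\Phi_{j-1}/\rho$ to $\E[\Phi_j]$.

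{\bf Case 1: $v$ is not reached.} A free vertex is always reached from its own slots, so $v$ was settled and remains settled. By Lemma \ref{lem:cone} and (\ref{eq:next}), $\Phi_j\le p_j(K_{j-1})/\rho\le\Phi_{j-1}/\rho$.

{\bf Case 2: $v$ is reached and clean.} On $\mathcal E_r$, Lemma \ref{lem:cone} gives $\Phi_j\le W_r/\rho$. By (\ref{eq:W}), the contribution is at most $R/\rho$.

{\bf Case 3: $v$ is reached and not clean.} Here $\Phi_j=1$. Condition on $\mathcal E_r$, and let $u$ be the vertex of $z_r$. Some vertex $x$ on the tree path from $u$ to $v$ has a conflict with a neighbor $y$. The walk that reaches $y$ starts from an active slot $(u',i)$ with $u'\ne u$ and $\varphi_j(u')=\varphi_j(u)$.

Advance this walk by one time unit, so that it starts from $(u',i-m)$, and extend it by the edge $(y,x)$. It is $D_{j-1}$-open and arrives at $x$ at time $a_j(y)<a_j(x)$. By splicing with the tree path, it arrives at $v$ before $a_j(v)$. Hence $(u',i)$ belongs to
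\[
S_r=\{(w,i'):\ w\ne u,\ A_{j-1}(w,i'-m)<A_{j-1}(z_r)\}.
\]
This set is determined by $r$ and the earlier phases. For $i'\ge j+m$ we have $p_j(w,i')\le\rho^mp_j(w,i'-m)$. All slots with $i'<j+m$ together have weight at most $2n\rho^{m-h}\le2\rho^m$. Thus $p_j(S_r)\le\rho^m(W_r+2)$.

Given $\mathcal E_r$, each slot $z\in S_r$ is active with probability at most $p_j(z)$, and the colors are independent of the slots. So $v$ is not clean with conditional probability at most $\rho^m(W_r+2)/P$. By (\ref{eq:W}), the contribution is at most $3\rho^mR/P\le R/\rho$.

The last assertion follows because $\Phi_0=1$, $\Phi_s\ge0$, and $\Phi_s=1$ when $v$ is free.
\end{proof}

\subsection{Executing the Phases Concurrently}\label{sc:pipe}
The execution is divided into {\em steps} of two rounds each. We schedule the arrival of phase $j$ at $x$ for step
\[
\pi_j(x)=\lfloor a_j(x)\rfloor+2j .
\]
Many phases may be scheduled at one vertex for the same step, and a short message cannot describe all of them. We show that only the highest one is needed. Let $J_t(x)$ be the largest $j$ with $\pi_j(x)\le t$, or $0$ if there is none.

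\begin{lem}\label{lem:over}
Suppose that $\pi_j(x)=t$, and that a neighbor $y$ of $x$ has $J_{t'}(y)>j$ for some $t'\le t$. Then $J_{t'+1}(x)>j$.
\end{lem}
\begin{proof}
Let $j'=J_{t'}(y)$. Then $\lfloor a_{j'}(y)\rfloor\le t-2j'\le\lfloor a_j(x)\rfloor-2$, so $a_{j'}(y)+1<a_j(x)$. We claim that $a_{j''}(x)\le a_{j'}(y)+1$ for some $j''$ with $j<j''\le j'$.

If phase $j'$ reaches $x$, take $j''=j'$. Otherwise $D_{j'-1}(x)\le a_{j'}(y)+1$. This deadline equals $a_{j''}(x)$, where $j''\ge j$ is the last phase before $j'$ that reaches $x$. Since it is smaller than $a_j(x)$, we have $j''>j$. In both cases $\pi_{j''}(x)\le\pi_{j'}(y)+1\le t'+1$.
\end{proof}

Each vertex makes the random choices of all phases in advance. It stores at most one {\em record}, which consists of a phase, a time, the color of the source, a parent, and a mark (clean or not). The time determines the source. In step $t=1,2,\dots,k+3s$, vertex $x$ acts as follows.
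\begin{enumerate}
\item It exchanges records with its neighbors. An {\em offer} is a pair $(j,\tau)$ with $\lfloor\tau\rfloor+2j=t$, such that $\tau=f_j(x)$ or some neighbor holds a record of phase $j$ and time $\tau-1$. If $x$ has no record, every offer is {\em eligible}. Otherwise an offer is eligible if $j$ exceeds the phase of the record of $x$ and, when that record is marked clean, $\tau$ is smaller than its time.

If there are eligible offers, $x$ adopts one with the largest $j$, and among those the one with the smallest $\tau$. If $\tau=f_j(x)$, it becomes a root with color $\varphi_j(x)$. Otherwise it takes as parent the offering neighbor of smallest identifier, and copies its color.
\item It exchanges records again. If it has just adopted a record of phase $j$, it marks it clean exactly when two conditions hold. First, $x$ is a root or its parent holds a record of phase $j$ marked clean. Second, the records of phase $j$ held by its neighbors show no conflict at $x$.
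\end{enumerate}

\begin{lem}\label{lem:impl}
After step $t$, every vertex $x$ holds a record of phase $J_t(x)$ with the correct time, color and parent, or no record if $J_t(x)=0$. The mark is also correct if $J_{t+1}(x)=J_t(x)$.
\end{lem}
\begin{proof}
We use induction on $t$. Let $i=J_{t-1}(x)$. By the induction hypothesis, the mark held by $x$ can be wrong only if $\pi_i(x)=t-1$. In that case every offer $(j,\tau)$ with $j>i$ has $\lfloor\tau\rfloor\le\lfloor a_i(x)\rfloor-1$, so the mark does not affect eligibility. Hence an offer $(j,\tau)$ is eligible if and only if $j>i$ and $\tau<D_i(x)$.

{\em Every eligible offer $(j,\tau)$ satisfies $a_j(x)\le\tau$, and so $j\le J_t(x)$.} Otherwise, by (\ref{eq:rec}), $D_{j-1}(x)\le\tau$. Let $j'$ be the last phase before $j$ that reaches $x$. Then $a_{j'}(x)=D_{j'}(x)\le\tau$, so $\pi_{j'}(x)<t$ and $j'\le i$. Since $i<j$, it follows that $j'=i$. This contradicts $\tau<D_i(x)$.

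{\em If $j=J_t(x)>i$, then $(j,a_j(x))$ is an eligible offer.} Here $\pi_j(x)=t$. By Lemma \ref{lem:over}, no neighbor $y$ has $J_{t-1}(y)>j$. So every neighbor with $a_j(y)=a_j(x)-1$ holds its record of phase $j$. Thus the pair is an offer, and it comes with the correct parent and color. Suppose that $D_i(x)\le a_j(x)$. Since $a_j(x)<D_{j-1}(x)$, some phase strictly between $i$ and $j$ reaches $x$. The first such phase $i'$ has $a_{i'}(x)<D_i(x)\le a_j(x)$. Then $\pi_{i'}(x)<t$, contrary to the definition of $i$.

These two claims prove the first assertion. For the second, suppose that $x$ adopts phase $j$ in step $t$ and that $J_{t+1}(x)=j$. By Lemma \ref{lem:over}, no neighbor $y$ has $J_t(y)>j$. Every neighbor with $a_j(y)<a_j(x)$ has $\pi_j(y)\le t$, and therefore holds its record of phase $j$ in the second round of the step. So $x$ tests for a conflict correctly. Its parent $y$, if any, has $J_{t-1}(y)=J_t(y)=j$, so the parent's mark is correct by induction. Hence the mark of $x$ is correct. A record kept from an earlier step has a correct mark by the induction hypothesis.
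\end{proof}

All finite values $\pi_j(x)$ are at most $k+3s$. Thus after $2(k+3s)$ rounds every vertex holds the correct record of the last phase that reaches it. This record determines its output in Procedure Preempt.

\begin{thm}\label{thm:short}
For every integer $1\le k\le n$ and every $0<\epsilon\le1$, a strong $(2k-2,\,O((k+1/\epsilon)n^{1/k+\epsilon}))$-network-decomposition can be computed with high probability in $O(k+1/\epsilon)$ rounds, using short messages. Every cluster has radius at most $k-1$.
\end{thm}
\begin{proof}
If $k>\log_9n$, set $m=1$ and $\rho=9$. Otherwise set
\[
m=\min\bigl\{\lceil1/(\epsilon k)\rceil,\ \lfloor(\log_9n)/k\rfloor\bigr\},\qquad\rho=n^{1/h}.
\]
In the second case $\rho\ge9$ and $\rho^m=n^{1/k}$. Moreover, $h\ge1/\epsilon$ or $h\ge\frac12\log_9n$, so $\rho\le\max\{n^\epsilon,81\}$. In both cases $\rho^h\ge n$, $h\le k+1/\epsilon$, and $P=O(n^{1/k+\epsilon})$.

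Set $s=\lceil2(c+1)h\rceil$. By Lemma \ref{lem:drift}, a given vertex remains free with probability at most $(3/\rho)^s\le\rho^{-s/2}\le n^{-c-1}$. The union bound and Lemma \ref{lem:safe} give a decomposition with $sP$ labels. By Lemma \ref{lem:impl} it is computed in $2(k+3s)$ rounds. Finally, $h\le n$ and all times are multiples of $1/(m(n+1))$, so a record has $O(\log n)$ bits.
\end{proof}

Applying the theorem with $2k$ in place of $k$ and with $\epsilon=1/(2k)$ gives the following.

\begin{col}\label{col:linear}
For $1\le k\le\log n$, a strong $(4k-2,O(kn^{1/k}))$-network-decomposition can be computed with high probability in $O(k)$ rounds, using short messages.
\end{col}

\section{Refining the Algorithm}
In this section messages are unbounded. We remove the factor $n^\epsilon$, and reduce the running time to $k$ or $k-1$ rounds.

\subsection{Procedure Race}
Let $2\le k\le\log n$, and set $q=n^{1/k}$, $r=\lceil(c+3)\ln n\rceil$ and $L=\lceil40qr\rceil$. Let $\mu$ be the measure on $V\times[0,k)$ with density $q^{\lfloor\tau\rfloor}/(4n)$ at $(u,\tau)$. There are $L$ {\em top channels} and $L$ {\em ordinary channels}. Each channel is an independent Poisson process of {\em points} with intensity $\mu$. A top channel is restricted to $V\times[0,1)$, and an ordinary channel to $V\times[1,k)$. Every vertex samples its own points. Almost surely the times of all points have distinct fractional parts, and we assume this.

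A vertex joins at most one point. Let $D(x)$ be the time at which $x$ joins, or $\infty$ if it never does. We say that $x$ {\em carries} a point $z$ at time $\tau$ if a $(D+1)$-open walk from $z$ arrives at $x$ at time $\tau$. In other words, vertices forward all points until one time unit after they join. A vertex $x$ that has not yet joined a point joins $z$ at time $\tau<k$ if both of the following hold.
\begin{itemize}
\item[(J1)] Either $z=(x,\tau)$, or a neighbor of $x$ joined $z$ at time $\tau-1$.
\item[(J2)] No neighbor of $x$ carries another point of the channel of $z$ at a time before $\tau$.
\end{itemize}
Only finitely many times are relevant. Each of them determines the point $z$, and the rules refer only to earlier joins. So the process is well defined. The vertices that join $z$ form a cluster, labeled by the channel of $z$. In the {\em fast variant}, condition (J2) is dropped for top channels.

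\begin{lem}\label{lem:racebasic}
Every cluster has radius at most $k-1$. Distinct clusters of one channel are not adjacent, except possibly for top channels in the fast variant. Procedure Race takes $k$ rounds, and its fast variant takes $k-1$ rounds.
\end{lem}
\begin{proof}
The radius bound follows from (J1), since all joins happen in $[0,k)$. A vertex that joins $z$ also carries $z$ at that time, along its tree path. So if two neighbors joined distinct points of one channel, the later of them would violate (J2).

In each round every vertex sends all it knows. We claim that after $i$ rounds it knows whether and what it joins before time $i$, and what it carries before time $i+1$. This is clear for $i=0$. Round $i+1$ supplies the information needed to evaluate (J1) and (J2) for times in $[i,i+1)$. The vertex then knows its own joins before time $i+1$, and what its neighbors carry before time $i+1$. These determine what it carries before time $i+2$.

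In the fast variant it does not matter who carries top points, and ordinary points have times at least $1$. So without any communication, each vertex knows its joins before time $1$ and the ordinary points that it carries before time $2$. The same induction starts one round ahead.
\end{proof}

\subsection{Analysis}
The analysis applies to both variants. Fix a set $\Sigma$ of channels. Call their points {\em old}, and all other points {\em new}. The {\em restricted execution} uses only the old points, and $D'$ denotes its joining times. Let $F(x)$ be the earliest arrival time at $x$ of a $D'$-open walk from a new point, or $\infty$ if there is none. Extending a walk by one edge shows that
\begin{equation}\label{eq:lip}
\min\{F(x),D'(x)\}\le F(y)+1\qquad\mbox{for every edge }(x,y).
\end{equation}

\begin{lem}\label{lem:compare}
(a) If $\tau<F(x)$, then $x$ joins at time $\tau$ in the full execution if and only if it does so in the restricted execution.

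(b) If $\tau\le\min\{F(x),D'(x)\}$, then a timed walk that ends at a neighbor of $x$ before time $\tau$ is $(D+1)$-open if and only if it is $(D'+1)$-open.
\end{lem}
\begin{proof}
We first derive (b) for $\tau$ from (a) for times before $\tau$. Suppose that a walk violating (b) ends at the neighbor $y$, and advance it by one time unit. It now ends before $\tau-1$, and is open for exactly one of $D$ and $D'$. Take its last visit $(w,\sigma)$ that misses one of the two deadlines. Exactly one of $D(w)$ and $D'(w)$ is at most $\sigma$, so (a) implies $F(w)\le\sigma$. All later visits meet the deadlines $D'$. Splicing gives $F(y)<\tau-1$, which contradicts (\ref{eq:lip}).

Now let $(x,\tau)$ be an earliest violation of (a), and let $z$ be the point determined by $\tau$. By minimality, $x$ has not joined before $\tau$ in either execution. Hence $\tau\le D'(x)$.

Suppose that $z$ is new. Then $x$ joins it in the full execution, and $\tau<D'(x)$ because these times cannot be equal. Either $z=(x,\tau)$, or a neighbor $y$ joined $z$ at time $\tau-1$. In the latter case $F(y)\le\tau-1$ by minimality. In both cases $F(x)\le\tau$, a contradiction.

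Suppose that $z$ is old. By (\ref{eq:lip}), $\tau-1\le F(y)$ for every neighbor $y$. The inequality is strict, since a finite $F(y)$ has the fractional part of a new point. So (J1) has the same truth value in both executions. All points of the channel of $z$ are old, so by (b) the same holds for (J2). This is again a contradiction.
\end{proof}

Fix a vertex $v$. For $(u,\tau)\in V\times\mathbb R$, let $A(u,\tau)$ be the earliest arrival time at $v$ of a $D'$-open walk from $(u,\tau)$. Define
\[
K=\{(u,\tau):A(u,\tau)<F(v)\},\qquad K^+=\{(u,\tau):(u,\tau-1)\in K\}.
\]

\begin{lem}\label{lem:win}
In each of the following cases $v$ joins a point in the full execution.
\begin{enumerate}
\item $F(v)<k$, this time is attained by the new point $z$, and the channel of $z$ has no other point in $K^+$.
\item $F(v)\ge k$, and there is a new point located at $v$.
\end{enumerate}
\end{lem}
\begin{proof}
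In the first case, let $x_0,x_1,\dots$ be a $D'$-open walk from $z$ that arrives at $v$ at time $F(v)$. By splicing, it visits each $x_i$ exactly at time $F(x_i)$, which is smaller than $D'(x_i)$. By Lemma \ref{lem:compare}(a), $x_i$ has not joined before this time. We show by induction that $x_i$ joins $z$ at time $F(x_i)$.

Condition (J1) holds by the induction hypothesis, or because $i=0$. Suppose that (J2) fails because a neighbor carries a point $z'\ne z$ at a time $\sigma<F(x_i)$. By Lemma \ref{lem:compare}(b), the corresponding walk is $(D'+1)$-open. Advance it by one unit and extend it to $x_i$. It becomes $D'$-open, and arrives at $x_i$ at time $\sigma$. By splicing, it arrives at $v$ before $F(v)$. Thus $z'\in K^+$, a contradiction.

In the second case $D'(v)$ is finite, since otherwise the new point at $v$ would give $F(v)<k$. So $D'(v)<k\le F(v)$, and Lemma \ref{lem:compare}(a) applies.
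\end{proof}

\begin{lem}\label{lem:raceprob}
The probability that $v$ joins no point is at most $3e^{-r}$.
\end{lem}
\begin{proof}
We reveal the points in at most $r$ iterations, starting with $\Sigma=\emptyset$. At the start of an iteration, the channels of $\Sigma$ are fully revealed, and they determine $D'$ and $A$. The parts of the other channels revealed so far contain no points. An iteration has two stages.
\begin{itemize}
\item {\em Scan.} Increase $t$ continuously from $0$ to $k$. Reveal the region $\{A\le t\}$ in all channels outside $\Sigma$, until a point $z$ is found. If none is found for $t<k$, stop the whole process.
\item {\em Test.} Reveal the rest of the channel of $z$. The iteration is {\em unlucky} if this channel has another point in $K^+$. Then add the channel to $\Sigma$.
\end{itemize}
The point found by a scan attains $F(v)$. By Lemma \ref{lem:win}, if $v$ joins nothing, then either all $r$ iterations are unlucky, or $v$ has points in fewer than $r$ channels.

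An ordinary channel has a point in $\{v\}\times[k-1,k)$ with probability $1-e^{-1/(4q)}\ge1/(5q)$. The expected number of such channels is at least $8r$. By the Chernoff bound, the second event has probability at most $e^{-r}$.

Given the history, the unrevealed points are still Poisson with the original intensity. By advancing, $A(u,\cdot)$ is strictly increasing where it is finite, so the scanned intensity grows continuously with $t$. Hence the intensity newly revealed in one scan is, given the history, dominated by an exponential variable of mean $1$. Let $X_i$ be the total intensity revealed in the first $i$ scans, summed over channels. Then $\E[e^{X_r/2}]\le2^r$, and so $\Pr[X_r>4r]\le2^re^{-2r}\le e^{-r}$.

Suppose that the $i$th scan finds a point and that $X_i\le4r$. Every location of $K\cap(V\times[0,k))$ has been scanned in at least $L-r$ channels. So this set has measure at most $4r/(L-r)$. Delaying a location by one time unit multiplies the density by $q$. Therefore
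\[
\mu\bigl(K^+\cap(V\times[1,k))\bigr)\le\frac{4qr}{L-r}\le\frac14 .
\]
Also $\mu(V\times[0,1))=1/4$. Thus, for either type of channel, the iteration is unlucky with conditional probability at most $1/4$. It follows that all $r$ iterations are unlucky with probability at most $e^{-r}+4^{-r}$.
\end{proof}

\begin{thm}\label{thm:long}
Let $2\le k\le\log n$ and $0<\epsilon\le1$. With unbounded messages, each of the following can be computed with high probability.
\begin{enumerate}
\item In $k$ rounds, a strong $(2k-2,O(n^{1/k}\log n))$-network-decomposition whose clusters have radius at most $k-1$.
\item In $k-1$ rounds, a strong $(O(k/\epsilon),O(n^{1/k+\epsilon}\log n))$-network-decomposition. Here each vertex outputs its label, and the clusters are the connected components of the label classes.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{lem:raceprob}, all vertices join except with probability $3n^{-c-2}$. The first part now follows from Lemma \ref{lem:racebasic}.

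For the second part we run the fast variant. Every top point draws an independent uniform tag from $[\lceil n^\epsilon\rceil]$, which is appended to the label of its cluster. The number of top points with a given channel and tag is Poisson with mean at most $n^{-\epsilon}$. It is at least $g=\lceil(c+3)/\epsilon\rceil$ with probability at most $n^{-\epsilon g}\le n^{-c-3}$. There are $O(n^2)$ labels. So with high probability every component of a label class is a connected union of at most $g$ clusters of radius at most $k-1$. Such a union has strong diameter at most $g(2k-1)$.
\end{proof}

Taking $\epsilon=1/\log n$ in the second part gives diameter $O(k\log n)$ and $O(n^{1/k}\log n)$ labels.

\section{Lower Bounds}
For fixed $k\ge2$, the exponent $1/k$ cannot be improved at radius $k-1$, regardless of running time. Indeed, Alon and Ben-Eliezer \cite{AB16} proved that there are $n$-vertex graphs of chromatic number $\tilde\Omega(n^{1/k})$ in which every subgraph of radius at most $k-1$ is $3$-colorable. A decomposition of such a graph with radius $k-1$ and $\ell$ labels yields a proper $3\ell$-coloring. We now prove a lower bound in terms of the running time, which holds for much larger clusters as well.

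\begin{thm}\label{thm:lower}
Let $d,\ell\ge1$ and $T\ge0$ be integers. Suppose that a $T$-round randomized algorithm computes a weak $(d,\ell)$-network-decomposition with probability greater than $1/2$, on every $n$-vertex graph and for every assignment of identifiers. Then
\[
n\le16(d+2)^2\,\ell\,(2\Delta+1)^T,\qquad\mbox{where }\Delta=\lceil9\ell\ln(4e\ell)\rceil .
\]
In particular, $\ell=\Omega\bigl((n/d^2)^{1/(T+1)}/\log n\bigr)$.
\end{thm}
\begin{proof}
We may assume that the output labels always lie in $[\ell]$. Suppose that the inequality fails. Put $b=(2\Delta+1)^T$, $N=2d+2$ and $M=\lfloor n/N\rfloor$. Then $M\ge8(d+2)\ell b$. Let $a=\lceil M/(4\ell)\rceil$.

There are permutations $\sigma_1,\dots,\sigma_\Delta$ of $[M]$ such that for all $X,Y\subseteq[M]$ of size $a$, some $\sigma_j(X)$ meets $Y$. To see this, note that a random permutation fails for a given pair with probability at most $(1-a/M)^a\le e^{-a/(4\ell)}$. There are at most $(4e\ell)^{2a}$ pairs, and $(4e\ell)^{2a}e^{-a\Delta/(4\ell)}<1$.

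Let $G$ have the vertices $(x,i)\in[M]\times\mathbb Z_N$, and $n-MN$ further isolated vertices. Join $(x,i)$ to $(\sigma_j(x),i+1)$ for every $j$. We call $x$ the {\em column} and $i$ the {\em layer} of $(x,i)$. Order the edges at each vertex in the same way in all layers. Give every column its own block of $N$ identifiers, and assign them to its layers in cyclic order, with an independent uniformly random rotation.

The distribution of the execution is invariant under the rotation $i\mapsto i+1$. Hence there is a label such that the set $B_i$ of vertices of layer $i$ with this label has the same expected size $\beta\ge M/\ell$ for all $i$.

Fix $i$, and let $Y_x$ be the indicator of $(x,i)\in B_i$. Regard the identifiers and random bits of one column as a single random variable. These $M$ variables are independent. Every column is adjacent to at most $2\Delta$ others, so each variable affects at most $b$ of the indicators. Consider the orthogonal Hoeffding decomposition $Y_x=\sum_{S\subseteq[M]}Y_{x,S}$. For every nonempty $S$, at most $b$ of the terms $Y_{x,S}$ are nonzero. By the Cauchy--Schwarz inequality,
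\[
\mathrm{Var}(|B_i|)=\sum_{S\ne\emptyset}\E\Bigl[\Bigl(\sum_xY_{x,S}\Bigr)^2\Bigr]\le b\sum_x\mathrm{Var}(Y_x)\le b\beta .
\]
By Chebyshev's inequality, $\Pr[|B_i|<M/(2\ell)]\le4b/\beta\le1/(2(d+2))$. So with probability at least $1/2$, all of $B_0,\dots,B_{d+1}$ have size at least $M/(2\ell)$.

On this event, let $R_0=B_0$, and let $R_{i+1}$ be the set of vertices of $B_{i+1}$ with a neighbor in $R_i$. If $|R_i|\ge a$, then $|B_{i+1}\setminus R_{i+1}|\le a-1<M/(4\ell)$ by the choice of the permutations. Hence $|R_{i+1}|\ge a$. Thus some path from layer $0$ to layer $d+1$ has the same label on all its vertices. In a valid decomposition its ends would lie in one cluster, but their distance is at least $d+1$. So for some assignment of identifiers the algorithm fails with probability at least $1/2$, a contradiction.

The last assertion is trivial for $\ell>n$. Otherwise $2\Delta+1=O(\ell\log n)$, and we get $n\le d^2\,(O(\ell\log n))^{T+1}$.
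\end{proof}

Together with Theorem \ref{thm:long}(2) for $k=T+1$, this gives the following.

\begin{col}
Fix $T\ge1$ and allow unbounded messages. The least number of labels with which a $T$-round randomized algorithm can compute, with high probability, a network-decomposition of polylogarithmic diameter is $\tilde\Theta(n^{1/(T+1)})$. This holds for both strong and weak diameter.
\end{col}

For fixed $k$, Theorem \ref{thm:lower} also shows that the running time in Theorem \ref{thm:long}(1) is within one round of optimal. For $2\le k\le\log n/\log\log n$, it shows that the $O(k)$ running time of Corollary \ref{col:linear} is asymptotically optimal, since in this range $kn^{1/k}\log n\le n^{3/k}$.

\section{Applications}
Small strong radius lets us color the clusters of some graphs without collecting their topology.

\begin{thm}
Let $2\le k\le n$ and $0<\epsilon\le1$. An $n$-vertex graph with no odd cycle of length at most $2k-1$ can be properly colored with $O((k+1/\epsilon)n^{1/k+\epsilon})$ colors in $O(k+1/\epsilon)$ rounds, with high probability, using short messages.
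\end{thm}
\begin{proof}
Run the algorithm of Theorem \ref{thm:short}, and include in each record the depth of the vertex in its tree. Color every vertex by its label together with the parity of its depth. Neighbors in different clusters have different labels. An edge between two vertices of one cluster whose depths have the same parity would close an odd cycle with the tree. This cycle would have length at most $2(k-1)+1$, which is excluded.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AB16} N. Alon and O. Ben-Eliezer. Local and global colorability of graphs. {\em Discrete Mathematics} 339, 2016.
\bibitem{AC88} N. Alon and F. R. K. Chung. Explicit construction of linear sized tolerant networks. {\em Discrete Mathematics} 72, 1988.
\bibitem{AGLP89} B. Awerbuch, A. V. Goldberg, M. Luby and S. A. Plotkin. Network decomposition and locality in distributed computation. {\em FOCS}, 1989.
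\bibitem{B12} L. Barenboim. On the locality of some NP-complete problems. {\em ICALP}, 2012.
\bibitem{BEG15} L. Barenboim, M. Elkin and C. Gavoille. A fast network-decomposition algorithm and its applications to constant-time distributed computation. {\em SIROCCO}, 2015. arXiv:1505.05697.
\bibitem{CG21} Y.-J. Chang and M. Ghaffari. Strong-diameter network decomposition. {\em PODC}, 2021.
\bibitem{CR24} X. Coiteux-Roy et al. No distributed quantum advantage for approximate graph coloring. {\em STOC}, 2024.
\bibitem{D26} P. Davies-Peck. Distributed approximate maximum matching and minimum vertex cover via generalized graph decomposition. arXiv:2605.13264, 2026.
\bibitem{EN16} M. Elkin and O. Neiman. Distributed strong diameter network decomposition. {\em PODC}, 2016. arXiv:1602.05437.
\bibitem{FGV21} S. Forster, M. Gr\"osbacher and T. de Vos. An improved random shift algorithm for spanners and low diameter decompositions. arXiv:2111.08975, 2021.
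\bibitem{GG24} M. Ghaffari and C. Grunau. Near-optimal deterministic network decomposition and ruling set, and improved MIS. {\em FOCS}, 2024.
\bibitem{L92} N. Linial. Locality in distributed graph algorithms. {\em SIAM Journal on Computing} 21, 1992.
\bibitem{LS93} N. Linial and M. Saks. Low diameter graph decompositions. {\em Combinatorica} 13, 1993.
\bibitem{MPX13} G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. {\em SPAA}, 2013.
\bibitem{RG20} V. Rozho\v{n} and M. Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. {\em STOC}, 2020.
\end{thebibliography}

\end{document}
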